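# A Direct Proof of the Equivalence Between P-Classification and the P-Norm Push

Claude

*Autonomous unpublished manuscript*

## Abstract

Ertekin and Rudin (2011) proved that a classification algorithm, P-Classification, and a ranking algorithm, the P-Norm Push, have the same solutions up to the choice of intercept. Their proof compares the gradients of the two objectives. We give a shorter proof that compares their values. A three-line calculation, whose only inequality is $e^t\ge 1+t$, shows that the classification loss at the best intercept is a fixed increasing function of the ranking loss. Each direction of the equivalence then takes one line. The argument requires neither derivatives nor convexity of the objectives. It also covers the case, excluded from the original theorem, in which no finite minimizer exists.

**Keywords:** bipartite ranking, supervised classification, boosting, exponential loss, P-Norm Push

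## 1. Introduction

A scoring function can be used to label examples, according to the signs of their scores, or to put them in order. These two uses lead to different training objectives, and a function that is optimal for one need not be optimal for the other. Exponential losses are an exception. Ertekin and Rudin (2011) showed that every minimizer of P-Classification's objective also minimizes the objective of the P-Norm Push (Rudin, 2009). They also showed that every minimizer of the latter minimizes the former after an explicit constant is added to its scores. A ranking problem posed on pairs of examples can therefore be solved as a classification problem posed on single examples.

In this work we prove both statements from one observation. Adding a constant to all scores leaves the ranking loss unchanged, while trading the classification loss on the positives against that on the negatives. Once the best constant has been chosen, the classification loss depends only on the ranking loss, and increases with it.

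The equivalence originates with Rudin and Schapire (2009), who treated AdaBoost (Freund and Schapire, 1997) and RankBoost (Freund et al., 2003). This is the case $p=1$ of the objectives below. Their analysis uses Bregman distances to include solutions at infinity, and obtains the backward direction by a short argument based on correcting the intercept. Also for $p=1$, Gao and Zhou (2015) minimize the exponential risk over the threshold and prove regret bounds in both directions. Ertekin and Rudin (2011) found that the short argument of Rudin and Schapire did not readily extend to general $p$, and used first-order optimality conditions for both directions. Theirs is the only earlier proof we know for general $p$ and a fixed set of features. Menon and Williamson (2016) derive related equivalences by characterizing Bayes-optimal scorers, an approach that concerns minimization over all scoring functions.

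Our proof continues the intercept arguments for $p=1$, and we take the formula for the intercept from Ertekin and Rudin. The one-dimensional minimization inside it is not new. For $p=1$ it is the identity $\min_c(Ae^{-c}+Be^{c})=2\sqrt{AB}$, familiar from the choice of AdaBoost's step size (Schapire and Singer, 1999). For general $p$ it appears, after a change of variables, in the work of Birrell et al. (2022) on variational formulas for $\alpha$-divergences. Kanamori and Fujisawa (2013) similarly relate the minimizers of two scoring rules by optimizing over a scale factor. Our contribution is to show that this minimization, which we carry out in full, is all that the equivalence requires.

Section 2 sets up notation. Section 3 proves both directions of the equivalence and then its cost-sensitive form. Theorems 1–3 there contain the theorems of Ertekin and Rudin with the same numbers. Section 4 shows what else follows from the same calculation.

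## 2. Definitions

The training set consists of positive instances $x_1,\dots,x_I$ and negative instances $\tilde x_1,\dots,\tilde x_K$ in a space $\mathcal X$, with $I,K\ge1$. Given features $h_1,\dots,h_n:\mathcal X\to\mathbb R$, each $\boldsymbol\lambda\in\mathbb R^n$ defines a scoring function $f_{\boldsymbol\lambda}=\sum_j\lambda_jh_j$. One feature, $h_{\bar j}$, is identically $1$. Writing $\mathbf e_{\bar j}$ for the corresponding coordinate vector, replacing $\boldsymbol\lambda$ by $\boldsymbol\lambda+c\,\mathbf e_{\bar j}$ adds $c$ to every score.

Fix any real $p>0$, and define the positive quantities

$$A(\boldsymbol\lambda):=\sum_{i=1}^I e^{-f_{\boldsymbol\lambda}(x_i)},\qquad B(\boldsymbol\lambda):=\sum_{k=1}^K e^{pf_{\boldsymbol\lambda}(\tilde x_k)}.$$

Adding $c$ to every score multiplies $A$ by $e^{-c}$ and $B$ by $e^{pc}$.

The objective of P-Classification is

$$\mathcal R^{PC}(\boldsymbol\lambda):=A(\boldsymbol\lambda)+\frac1pB(\boldsymbol\lambda),\tag{1}$$

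and the objective of the P-Norm Push is

$$\mathcal R^{PN}(\boldsymbol\lambda):=\sum_{k=1}^K\left(\sum_{i=1}^I e^{-(f_{\boldsymbol\lambda}(x_i)-f_{\boldsymbol\lambda}(\tilde x_k))}\right)^p=A(\boldsymbol\lambda)^pB(\boldsymbol\lambda).\tag{2}$$

The last equality holds because the inner sum equals $e^{f_{\boldsymbol\lambda}(\tilde x_k)}A(\boldsymbol\lambda)$.

Finally, we define the intercept correction of Ertekin and Rudin for every vector $\boldsymbol\lambda$, whether or not it is a minimizer:

$$\boldsymbol\lambda^{\mathrm{corr}}:=\boldsymbol\lambda+b(\boldsymbol\lambda)\,\mathbf e_{\bar j},\qquad b(\boldsymbol\lambda):=\frac1{p+1}\ln\frac{A(\boldsymbol\lambda)}{B(\boldsymbol\lambda)}.\tag{3}$$

## 3. Equivalence Relationships

We begin with the forward direction, from classification to ranking.

**Theorem 1** *(An optimal classifier is an optimal ranker.) If $\boldsymbol\lambda^{PC}$ minimizes $\mathcal R^{PC}$, then it minimizes $\mathcal R^{PN}$.*

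The original proof differentiates both objectives in every coordinate, derives a "skew condition" from the intercept coordinate, and uses this condition to make the two gradients proportional. It then relies on convexity to pass from a stationary point to a minimizer. In our notation the skew condition is $A=B$. The correction (3) enforces it at any vector, which allows us to compare the losses directly.

**Proof** Take any $\boldsymbol\lambda$, and write $A,B,b$ for $A(\boldsymbol\lambda),B(\boldsymbol\lambda),b(\boldsymbol\lambda)$. The definition of $b$ says that $e^{-b}A=e^{pb}B$. Call this positive number $S$, so that $A=Se^{b}$ and $B=Se^{-pb}$. By (1), (2) and $e^t\ge1+t$,

$$
\begin{aligned}
\mathcal R^{PN}(\boldsymbol\lambda)&=(Se^{b})^p\,Se^{-pb}=S^{p+1},\\
\mathcal R^{PC}(\boldsymbol\lambda^{\mathrm{corr}})&=e^{-b}A+\tfrac1p e^{pb}B=\left(1+\tfrac1p\right)S,\\
\mathcal R^{PC}(\boldsymbol\lambda)&=Se^{b}+\tfrac1pSe^{-pb}\ \ge\ S(1+b)+\tfrac1pS(1-pb)=\left(1+\tfrac1p\right)S.
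\end{aligned}
$$

In terms of the strictly increasing function $\psi(u):=(1+\frac1p)\,u^{1/(p+1)}$, these three lines say that

$$\mathcal R^{PC}(\boldsymbol\lambda)\ \ge\ \mathcal R^{PC}(\boldsymbol\lambda^{\mathrm{corr}})=\psi\big(\mathcal R^{PN}(\boldsymbol\lambda)\big)\qquad\text{for every }\boldsymbol\lambda.\tag{4}$$

Now (4) and the optimality of $\boldsymbol\lambda^{PC}$ give, for every $\boldsymbol\lambda$,

$$\psi\big(\mathcal R^{PN}(\boldsymbol\lambda^{PC})\big)\le\mathcal R^{PC}(\boldsymbol\lambda^{PC})\le\mathcal R^{PC}(\boldsymbol\lambda^{\mathrm{corr}})=\psi\big(\mathcal R^{PN}(\boldsymbol\lambda)\big).$$

Hence $\mathcal R^{PN}(\boldsymbol\lambda^{PC})\le\mathcal R^{PN}(\boldsymbol\lambda)$. ∎

Relation (4) was derived without any assumption about minimizers, so it serves for the backward direction too.

**Theorem 2** *(A corrected optimal ranker is an optimal classifier.) If $\boldsymbol\lambda^{PN}$ minimizes $\mathcal R^{PN}$, then its correction $\boldsymbol\lambda^{PN,\mathrm{corr}}$, given by (3), minimizes $\mathcal R^{PC}$.*

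**Proof** By (4) and the optimality of $\boldsymbol\lambda^{PN}$, for every $\boldsymbol\lambda$,

$$\mathcal R^{PC}(\boldsymbol\lambda^{PN,\mathrm{corr}})=\psi\big(\mathcal R^{PN}(\boldsymbol\lambda^{PN})\big)\le\psi\big(\mathcal R^{PN}(\boldsymbol\lambda)\big)\le\mathcal R^{PC}(\boldsymbol\lambda).\qquad∎$$

This completes the proof of the equivalence.

Ertekin and Rudin also consider placing a cost $C>0$ on the negative class, which gives the objective

$$\mathcal R^{PC}_C(\boldsymbol\lambda):=A(\boldsymbol\lambda)+\frac CpB(\boldsymbol\lambda).$$

For $p=1$, they prove by a further gradient calculation that its minimizers also minimize RankBoost's objective. For every $p$, the cost can be absorbed into the intercept.

**Theorem 3** *(A class cost moves only the intercept.) Let $c=(\ln C)/(p+1)$. Then $\boldsymbol\lambda$ minimizes $\mathcal R^{PC}_C$ if and only if $\boldsymbol\lambda+c\,\mathbf e_{\bar j}$ minimizes $\mathcal R^{PC}$. Every minimizer of $\mathcal R_C^{PC}$ therefore minimizes $\mathcal R^{PN}$.*

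**Proof** Since $C=e^{(p+1)c}$,

$$\mathcal R^{PC}_C(\boldsymbol\lambda)=e^{c}\left(e^{-c}A(\boldsymbol\lambda)+\tfrac1pe^{pc}B(\boldsymbol\lambda)\right)=e^{c}\,\mathcal R^{PC}(\boldsymbol\lambda+c\,\mathbf e_{\bar j}).$$

This proves the first claim. The second follows from Theorem 1, because $\mathcal R^{PN}$ depends only on differences of scores. ∎

## 4. Benefits of the Direct Proof

Since (4) holds at every point, it remains useful where first-order optimality conditions are unavailable or insufficient.

### 4.1 Solutions at Infinity

Minimizers need not exist. For example, if some feature equals $1$ on all positives and $-1$ on all negatives, then both objectives approach $0$ without attaining it. Rudin and Schapire (2009) cover such cases for $p=1$, while Ertekin and Rudin (2011) exclude them. The next statement covers them for all $p>0$.

**Theorem 4** *(The equivalence holds for minimizing sequences.) Let $L^{PC}$ and $L^{PN}$ be the infima of $\mathcal R^{PC}$ and $\mathcal R^{PN}$. Then $L^{PC}=\psi(L^{PN})$, and for any sequence $(\boldsymbol\lambda_t)_t$:*

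1. *if $\mathcal R^{PC}(\boldsymbol\lambda_t)\to L^{PC}$, then $\mathcal R^{PN}(\boldsymbol\lambda_t)\to L^{PN}$;*
2. *if $\mathcal R^{PN}(\boldsymbol\lambda_t)\to L^{PN}$, then $\mathcal R^{PC}(\boldsymbol\lambda_t^{\mathrm{corr}})\to L^{PC}$.*

**Proof** Both $\psi$ and $\psi^{-1}$ are continuous and increasing on $[0,\infty)$. By (4), every $\boldsymbol\lambda$ satisfies

$$L^{PC}\le\mathcal R^{PC}(\boldsymbol\lambda^{\mathrm{corr}})=\psi\big(\mathcal R^{PN}(\boldsymbol\lambda)\big)\le\mathcal R^{PC}(\boldsymbol\lambda).\tag{5}$$

Taking infima gives $L^{PC}=\psi(L^{PN})$. Under the hypothesis of part 1, (5) forces $\psi(\mathcal R^{PN}(\boldsymbol\lambda_t))\to\psi(L^{PN})$, and we apply $\psi^{-1}$. Part 2 follows from the equality in (5) and the continuity of $\psi$. ∎

### 4.2 Nonlinear Scoring Functions

The proofs use only one property of the family $\{f_{\boldsymbol\lambda}\}$: it is closed under adding constants. Theorems 1–4 thus hold for any nonempty class of real-valued functions with this property, with $f+c$ in place of $\boldsymbol\lambda+c\,\mathbf e_{\bar j}$. Examples include regression trees of bounded depth with unrestricted leaf values, and neural networks with a free additive output bias. For such classes the optimization problems need not be convex, and the theorems refer to global minimizers and infima.

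## 5. Conclusion

Minimized over the intercept, P-Classification's objective equals $(1+1/p)\,(\mathcal R^{PN})^{1/(p+1)}$. Both directions of the equivalence of Ertekin and Rudin follow at once from this identity, which needs only $e^t\ge1+t$. The same proof removes the assumptions that the scoring functions are linear in their parameters and that the infima are attained.
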